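# Minimum Spanning Trees in High Dimension: Anomalous Fluctuations and the Exact Power of Graph Spanning Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph spanning ratio detects a change by comparing the squared length of a graph built on a window with the squared lengths of graphs rebuilt on its two halves. We determine its null distribution and limiting power when the graph is the minimum spanning tree and the effective dimension grows faster than $\log^3 n$, with no upper restriction. For independent sub-Gaussian components of kurtosis $\kappa>1$, the tree length obeys a central limit theorem with fluctuation exponent $\kappa/(\kappa+1)$ in place of $1/2$. The detection rate then depends on how the test is calibrated. For smooth isotropic data, a fixed threshold detects squared mean changes of order $\sqrt d\,n^{-1/(\kappa+1)}$, up to logarithms. Permuting inside the window improves this to $\sqrt d\,n^{-\min\{1/2,\,2/(\kappa+1)\}}$. The permutation limit is normal for $\kappa\le3$ and chi-squared for $\kappa>3$. All constants are explicit.

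## 1 Introduction

Sequential change-point detection goes back to the inspection schemes of Page (1954). Observations now often have more coordinates than a scanning window has points, and a common response is to summarize the window by a similarity graph. Friedman and Rafsky (1979) count the edges of the minimum spanning tree (MST) that join two samples. Chen and Zhang (2015) scan this count over candidate change points.

Papagiannouli, Sun and Spokoiny (2025), hereafter PSS, use edge lengths instead. Their graph spanning ratio (GSR) may be built on the complete graph, the MST or the nearest neighbour graph. For the complete graph and isotropic Gaussian data it is an $F$ statistic. PSS argue that their level and power guarantees extend to the other graphs and to unknown distributions. That argument treats the graph as fixed, whereas the MST depends on the data. Settling the question requires the distribution of the length of a high-dimensional MST.

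In fixed dimension, the central limit theorem for this length is due to Kesten and Lee (1996) and, in the plane, Alexander (1996). Chatterjee and Sen (2017) give rates. Janson (1995) treats independent edge weights, and Penrose (1996) studies degrees when $d\to\infty$ after $n\to\infty$. We know of no earlier limit distribution for the length when $n$ and $d$ grow together. The fixed-dimensional proofs use bounded degrees and local stabilization. In high dimension, a few *hubs* are the nearest neighbours of many points (Newman, Rinott and Tversky, 1983; Radovanović, Nanopoulos and Ivanović, 2010).

The closest statistical work concerns edge counts. Bhattacharya (2020) finds detection thresholds in fixed dimension. Athreya et al. (2026) characterize when the count on a given graph is asymptotically normal. Chen (2026) shows that shared nearest neighbours of Gaussian points grow superlinearly in number when $d\asymp\log n$. That paper also obtains local power when $d/\log n$ is small enough for the kissing number to control the degrees. These results do not cover lengths, or graphs that are rebuilt after every permutation.

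Our main results are as follows.

1. **Limit theory.** We prove a central limit theorem for the MST length with its exact asymptotic variance, and a functional version for online scanning.
2. **Exact power.** We find the limiting power of the spanning ratio against mean and variance changes.
3. **Calibration.** The bootstrap from a training sample of comparable size has false alarm probability tending to one. Permuting inside the tested window is valid in finite samples and polynomially more sensitive than using the true null quantile. Its limit law changes at Gaussian kurtosis.

For $\mathcal N(0,I_d)$ data with $d\gg\log^3n$ and a mean change $\delta$, the detection boundaries are:

| Graph and threshold | Order of $\Vert\delta\Vert^2$ |
|---|---|
| Complete graph (minimax; Baraud, 2002) | $\sqrt d\;n^{-1}$ |
| MST, in-window permutation | $\sqrt d\;(n\log n)^{-1/2}$ |
| MST, fixed threshold | $\sqrt d\;n^{-1/4}(\log n)^{-5/8}$ |

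Section 2 defines the tests and Section 3 states the results. The proofs are in the appendices.

## 2 Method: spanning ratios on the minimum spanning tree

### 2.1 Notation

We observe independent $Y_1,Y_2,\ldots\in\mathbb R^d$. Write $[m]=\{1,\dots,m\}$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. For a finite index set $I$, put

$$L(I)=\min_T\sum_{ij\in T}\|Y_i-Y_j\|^2,\qquad L_m=L([m]),$$

where $T$ ranges over the spanning trees of $I$. At time $t\ge n$, the window has halves $I^l_t=(t-n)+[n]$ and $I^r_t=t+[n]$. The symmetric-window ratios of PSS are

$$R_{\mu,n}(t)=\frac{L(I^l_t\cup I^r_t)}{2\{L(I^l_t)+L(I^r_t)\}}-1,\qquad R_{\sigma,n}(t)=\frac{L(I^r_t)}{L(I^l_t)}.$$

Large values signal a mean change and a variance increase, respectively. We omit $t$ for the window $[2n]$.

### 2.2 Threshold for detection

Fix a level $\alpha\in(0,1)$. We compare three calibrations.

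**Training sample.** As in PSS, resample $N\ge2n$ change-free observations, with or without replacement. Use the $(1-\alpha)$ quantile of the resampled value of $\max_{n\le t\le N-n}R_{\mu,n}(t)$.

**Fixed threshold.** Use the true null $(1-\alpha)$ quantiles $c_{\mu,n}$ and $c_{\sigma,n}$ of the two ratios.

**In-window permutation.** For an $n$-subset $I\subset[2n]$, let $D(I)=L(I)+L([2n]\setminus I)$. Reject when

$$\hat p=\binom{2n}{n}^{-1}\#\{I:D(I)\le D([n])\}\le\alpha .$$

This is the permutation test based on $R_{\mu,n}$. By exchangeability, its level is at most $\alpha$ for every distribution.

## 3 Theoretical validation

The dimension and the distribution may depend on $n$. The constants $\kappa>1$ and $K$ do not.

**Condition 3.1 (Sub-Gaussian components).** Without a change, the observations are i.i.d. and equal, up to a translation and a rotation, to copies $X_i$ of $X=(\sqrt{\lambda_l}\,\xi_l)_{l\le d}$. Here $\lambda_l>0$, the $\xi_l$ are independent, and

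$$\mathbb E\xi_l=0,\quad \mathbb E\xi_l^2=1,\quad \mathbb E\xi_l^4=\kappa,\quad \mathbb Ee^{\xi_l^2/K^2}\le2 .$$

The covariance $\Sigma$ satisfies $\operatorname{tr}(\Sigma^2)/(\|\Sigma\|_{\rm op}^2\log^3n)\to\infty$.

The next condition is needed only for power against mean changes.

**Condition 3.2 (Smoothness).** Each $\xi_l$ has a positive density $f_l$ with $|(\log f_l)''|\le K$.

Every Gaussian distribution whose covariance meets the growth requirement satisfies both conditions. Define

$$\gamma=\frac{\kappa-1}{2(\kappa+1)},\qquad 
v_n^2=\frac{(\kappa+1)^{3/2}\,\Gamma(1-\gamma)^2}{\sqrt2\,(4\pi)^\gamma}\,\operatorname{tr}(\Sigma^2)\,\frac{n^{2\kappa/(\kappa+1)}}{(\log n)^{1+\gamma}} .$$

### 3.1 Type I error: the null distribution

**Theorem 3.3 (Central limit theorem).** Assume Condition 3.1 and no change.

(a) $\operatorname{Var}L_n\sim v_n^2$ and $(L_n-\mathbb EL_n)/v_n\Rightarrow\mathcal N(0,1)$.

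(b) Let $B$ be a standard Brownian motion. Jointly for finitely many $\tau>0$, as processes in $x\ge0$ with uniform convergence on compact sets,

$$\frac{L(\lfloor nx\rfloor+[\lfloor n\tau\rfloor])-\mathbb EL_{\lfloor n\tau\rfloor}}{v_n}\Rightarrow\tau^\gamma\{B(x+\tau)-B(x)\}.$$

(c) For fixed $p>0$, both statements hold for the sum of the $p$th powers of the edge lengths, with $v_n$ multiplied by $\frac p2(2\operatorname{tr}\Sigma)^{p/2-1}$.

**Corollary 3.4 (Online null distribution).** In the same setting, let $\bar R_n=\mathbb EL_{2n}/(4\mathbb EL_n)-1$. As processes in $x\ge1$,

$$\frac{8n\operatorname{tr}\Sigma}{v_n}\{R_{\mu,n}(\lfloor nx\rfloor)-\bar R_n\}\Rightarrow(2^\gamma-1)\{B(x+1)-B(x-1)\},$$

$$\frac{2n\operatorname{tr}\Sigma}{v_n}\{R_{\sigma,n}(\lfloor nx\rfloor)-1\}\Rightarrow B(x+1)-2B(x)+B(x-1).$$

**Proposition 3.5 (Training-sample thresholds).** Assume Condition 3.1 and no change.

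(a) Let $N/n\to x_0\in[2,\infty)$ and resample with replacement. Then $R_{\mu,n}$ exceeds the threshold with probability tending to one. The tested window may belong to the training sample or be independent of it.

(b) Let $N=2n$ and resample without replacement. Then $R_{\mu,n}$ on an independent window exceeds the threshold with probability tending to $1/2$.

In particular, the bootstrap validity asserted by PSS does not extend to the MST, even when $d^2\ll n$.

### 3.2 Power of the test with a fixed threshold

A *mean change* adds $\delta$ to the observations with $i>n$. A *variance change* multiplies their centred values by $\sqrt{1+\Delta}$, where $\Delta\ge0$.

**Theorem 3.6 (Power: fixed threshold).** Assume Condition 3.1, and let $\nu\in[0,\infty]$.

(a) Under Condition 3.2 and a mean change with $n\|\delta\|^2/v_n\to\nu$,

$$\mathbb P(R_{\mu,n}>c_{\mu,n})\to\Phi\Big(\Phi^{-1}(\alpha)+\frac{\nu}{\sqrt2\,(2^\gamma-1)}\Big).$$

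(b) Under a variance change with $n\Delta\operatorname{tr}\Sigma/v_n\to\nu$,

$$\mathbb P(R_{\sigma,n}>c_{\sigma,n})\to\Phi\big(\Phi^{-1}(\alpha)+\sqrt2\,\nu\big).$$

### 3.3 Power of the in-window permutation test

Let $\mathcal I=\int_0^\infty x(1+2e^x)^{-1}dx\approx0.4484$. If $\kappa\le3$, put $G_\kappa=\Phi$ and

$$w_n=\Big\{2\mathcal I(\kappa+3)\operatorname{tr}(\Sigma^2)\,\frac n{\log n}\Big\}^{1/2}.$$

If $\kappa>3$, let $G_\kappa$ be the $\chi^2_1$ distribution function and put

$$w_n=\frac{(\kappa+1)^{3/2}\,\Gamma(2-2\gamma)}{2\sqrt{\kappa+3}\,(4\pi)^\gamma}\,\sqrt{\operatorname{tr}(\Sigma^2)}\;\frac{n^{2\gamma}}{(\log n)^{1/2+\gamma}}.$$

**Theorem 3.7 (Power: permutation).** Assume Conditions 3.1 and 3.2. Under a mean change with $n\|\delta\|^2/w_n\to\nu\in[0,\infty]$,

$$\mathbb P(\hat p\le\alpha)\to G_\kappa\big(G_\kappa^{-1}(\alpha)+\nu\big).$$

For every $\kappa>1$, the ratio $v_n/w_n$ grows polynomially in $n$.

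Informally, points of unusually small norm attract polynomially many leaves. The leading fluctuation of $L(I)$ is a sum of their individual contributions. Its total over the two halves does not depend on the split, so permutation removes it. What remains is a normal term from the leaves and the square of the imbalance of hubs between the halves. The square dominates exactly when $\kappa>3$.

**Remark 3.8 (Nearest neighbours).** Theorems 3.3, 3.6 and 3.7 hold with the same constants for $L(I)=\sum_{i\in I}\min_{j\in I\setminus\{i\}}\|Y_i-Y_j\|^2$.

Appendix E proves these results from the estimates in Appendices A–D.

## Conclusion

In high dimension, kurtosis determines the fluctuation exponent of the minimum spanning tree. Tests based on its length are polynomially less sensitive to Gaussian mean changes than the complete-graph test, and in-window permutation recovers part of the loss.

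The results are asymptotic. Convergence may be slow, particularly at $\kappa=3$, where the competing terms differ only by a logarithmic factor. We have not treated heavy tails, $\kappa=1$, or effective dimension $O(\log^3n)$.

## Appendix A: Gaussian approximation of interpoint distances

By invariance, take $Y_i=X_i$ under the null and $\max_l\lambda_l=1$. Put $r=\sum_l\lambda_l^2\le\operatorname{tr}\Sigma$. The vectors $X,X'$ are further independent copies. Unless stated otherwise, $I$ is a deterministic index set of size $m\asymp n$.

Positive constants $c,C$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Set

$$s^2=(\kappa+3)r,\qquad\rho=\frac{\kappa-1}{\kappa+3},\qquad\beta=\frac1{1+\rho}=1-\gamma,$$

$$a(x)=\frac{\operatorname{tr}\Sigma-\|x\|^2}s,\qquad g(x,y)=\frac{2\langle x,y\rangle}s,\qquad V(x,y)=a(y)+g(x,y).$$

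Write $a_i,g_{ij},V_{ij}$ for the values at the sample points. Then $\operatorname{Var}a_i=\rho$ and $\operatorname{Var}g_{ij}=1-\rho$. Let $F(I)$ be the weight of the *maximum* spanning tree for the weights $U_{ij}=a_i+a_j+g_{ij}$. We have

$$\|X_i-X_j\|^2=2\operatorname{tr}\Sigma-sU_{ij},\qquad L(I)=2(m-1)\operatorname{tr}\Sigma-sF(I).\tag{A.1}$$

Define $u$ by $\bar\Phi(u)=1/n$, so that $u^2\sim2\log n$ and $u^3/s\to0$. Choose $\bar u\le u^2$ with $\bar u/u\to\infty$ and $\bar u^3/s\to0$.

Write $\hat x_l=x_l/\sqrt{\lambda_l}$. Call $x$ *good* if $|a(x)|\le\bar u$ and

$$\Big|\sum\lambda_l^2(\hat x_l^2-1)\Big|\le\bar us,\qquad\Big|\sum\lambda_l^2\hat x_l\,\mathbb E\xi_l^3\Big|\le\bar us,\qquad\sum\lambda_l^3|\hat x_l|^3\le Cr .$$

A pair of good points is *good* if also $|g(x,x')|\le\bar u$ and $|\sum\lambda_l^2\hat x_l\hat x'_l|\le\bar us$.

**Lemma A.1.** For $C$ large, $(X,X')$ is good w.o.p.

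*Proof.* Bernstein's inequality bounds the failure probability of each condition except the cubic one by $2e^{-c\bar u^2}$. For independent $Z_l\ge0$, Rosenthal's inequality states that

$$\Big\|\sum Z_l\Big\|_p\le C\Big(\sum\mathbb EZ_l+p\,\|\max_lZ_l\|_p\Big)$$

(Boucheron, Lugosi and Massart, 2013, Chapter 15). With $Z_l=\lambda_l^3|\xi_l|^3$ and $p=\bar u^2$, the right side is at most $C(r+p^{5/2}r^{1/p})=O(r)$. Markov's inequality gives failure probability $e^{-p}$. ∎

Let $Z$ be one of the following:

- the array of all $a_i$ and $g_{ij}$, $i<j$, for a fixed number of sample points;
- $(a(X),g(x,X))$ for a good point $x$;
- $(a(X),g(x,X),g(x',X))$ for a good pair $(x,x')$.

Let $Z^\circ$ have independent centred normal coordinates, with variance $\rho$ for each $a$ and $1-\rho$ for each $g$.

**Lemma A.2.** The following hold uniformly over good points and pairs.

(i) $Z/u$ satisfies the large deviation principle with speed $\log n$ and rate $\sum a^2/\rho+\sum g^2/(1-\rho)$.

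(ii) Let $Z'$ consist of $k\le2$ fixed linear forms of $Z$. Suppose that the same forms of $Z^\circ$ have nonsingular covariance $A$ and density $\phi_A$. If $z=A\vartheta$ with $cu\le\vartheta_j\le Cu$, then

$$\mathbb P(Z'_j>z_j\text{ for all }j)\sim\phi_A(z)\Big/\prod_j\vartheta_j .$$

The same asymptotic holds for $Z^\circ$.

*Proof.* We use Cramér's tilting argument. Summing over coordinates writes $Z=\sum_l\zeta_l$, with independent centred terms. Their subexponential norms satisfy $\sum\|\zeta_l\|_{\psi_1}^3=O(1/s)=o(u^{-3})$. Also $\operatorname{Cov}Z=\operatorname{Cov}Z^\circ+O(\bar u/s)$.

Consider a fixed linear image of $Z$, with limiting covariance $A$. On $|\vartheta|\le Cu$, its cumulant generating function $\Lambda$ has third derivatives $o(u^{-3})$. Therefore

$$\Lambda(\vartheta)=\tfrac12\vartheta^\top A\vartheta+o(1),\qquad\nabla\Lambda(\vartheta)=A\vartheta+o(1/u),\qquad\nabla^2\Lambda(\vartheta)=A+o(1).$$

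The Gärtner–Ellis theorem gives (i). For (ii), tilt by $\vartheta$:

$$\mathbb P(Z'>z)=e^{\Lambda(\vartheta)-\vartheta\cdot z}\,\mathbb E_\vartheta\big[e^{-\vartheta\cdot(Z'-z)}\mathbf 1\{Z'>z\}\big].$$

The integrand lies in $[0,1]$ and has convex level sets. For a standardized sum of independent vectors in fixed dimension, the normal approximation error on convex sets is at most a constant times the sum of the third absolute moments (Bentkus, 2005). Here that error is $o(u^{-3})$. The corresponding normal expectation is asymptotic to $\phi_A(0)/\prod\vartheta_j\asymp u^{-k}$, which proves (ii). ∎

The *cost* of a constraint is the infimum of the rate over its closure. A constraint of cost $c$ has probability at most $n^{-c+o(1)}$. Costs of constraints on disjoint sets of coordinates add.

Define

$$q(y)=\bar\Phi\Big(\frac{u-a(y)}{\sqrt{1-\rho}}\Big),\qquad\tilde q=q-\mathbb Eq(X).$$

**Lemma A.3.** We have

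$$\mathbb Eq^2\sim\frac{(1+\rho)^2}{\sqrt{1-\rho^2}}\,(2\pi u^2)^{-\gamma}n^{-2\beta},\tag{A.2}$$

$$\mathbb P\big(V_{13}\wedge V_{23}>u-z/u\big)\le Ce^{2z}\,\mathbb Eq^2\qquad(0\le z\le u^2/2).\tag{A.3}$$

For fixed $\epsilon'>0$, the set $\{|a/u-2\gamma|\ge\epsilon'\}$ contributes a polynomially small fraction of $\mathbb Eq^2$. Moreover $\mathbb E\tilde q^2\sim\mathbb Eq^2$, and $\sum_{j\le n}\tilde q(X_j)$ satisfies Lindeberg's condition.

*Proof.* Write $q^2=Q(a)$ with $Q$ increasing, so that $\mathbb Eq^2=\int\mathbb P(a(X)>z)\,dQ(z)$. For small $c$ and large $C$, the ranges $z<cu$ and $z>Cu$ contribute polynomially less than $n^{-2\beta}$. Between them, Lemma A.2(ii) replaces $a(X)$ by a normal variable.

Thus $\mathbb Eq^2$ is asymptotic to the probability that two standard normals with correlation $\rho$ both exceed $u$. At a level $v\asymp u$, both that probability and $\mathbb P(V_{13}\wedge V_{23}>v)$ are asymptotic to

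$$\frac{(1+\rho)^2e^{-\beta v^2}}{2\pi v^2\sqrt{1-\rho^2}}.$$

Since $e^{-u^2/2}\sim\sqrt{2\pi}\,u/n$, this gives (A.2) and (A.3).

The function

$$z\mapsto z^2/\rho+2(1-z)_+^2/(1-\rho)\tag{A.4}$$

has its unique minimum, equal to $2\beta$, at $z=2\gamma$. The concentration claim follows from Lemma A.2(i) and Varadhan's lemma.

For small $\epsilon'$, the set $\{|a/u-2\gamma|<\epsilon'\}$ has vanishing probability, so Cauchy–Schwarz gives $(\mathbb Eq)^2=o(\mathbb Eq^2)$. On this set $q^2/(n\mathbb Eq^2)\le n^{-(1-2\gamma)^2+O(\epsilon')}\to0$. This gives Lindeberg's condition. ∎

Two scales will occur:

$$\sigma_n^2=\frac{\Gamma(\beta)^2n^3\,\mathbb Eq^2}{u^2},\qquad\omega_n=\frac{n^2\,\mathbb Eq^2}u\asymp\frac{n^{2\gamma}}{u^{1+2\gamma}}.$$

By (A.2), $s\sigma_n\sim v_n$. If $\kappa>3$, then also $s\,\Gamma(2\beta)\omega_n/2\sim w_n$.

## Appendix B: Structure of the tree

Choose $0<\eta<\rho/4$ such that $(1-2\eta)^2>1-\rho$ and $(1+\rho-\eta)^2>1+2\rho$. Put

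$$2c_0=\min\Big\{\frac{(1-2\eta)^2}{1-\rho}-1,\ \frac{\eta^2}8\Big\},\qquad\ell=\lceil21/c_0\rceil,\qquad\epsilon=\frac{\min\{c_0,\gamma,1-2\gamma\}}{30},$$

$$u_-=(1-\epsilon)u,\qquad t_*=(1+\rho-\eta)u .$$

Let $G_t$ be the graph on $I$ with edges $\{ij:U_{ij}>t\}$. We use the following terms.

- Vertex $j$ is a *hub* if $a_j>\eta u$. It belongs to the *core* if $a_j>\rho u$.
- There is an *arrow* $i\to j$ if $V_{ij}>u_-$.
- The pair $ij$ is a *link* if $g_{ij}>(1-2\eta)u$. It is also a link if $i\to j$, $j\to i$ and $a_i,a_j\le(\rho-\eta/2)u$.
- A set is *rare* if it is a single hub, or if it has between $2$ and $\ell$ elements and is connected by links.
- A set $Q$ *sees* $j$ if $j\in Q$ or some $i\in Q$ has $i\to j$.

Being a hub has cost at least $2c_0$. A link $ij$ imposes a constraint on $(a_j,g_{ij})$ of cost at least $1+2c_0$. For the first kind of link this is immediate. For the second, put $v=a+g\ge1-\epsilon$ and note that

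$$\frac{a^2}\rho+\frac{g^2}{1-\rho}=v^2+\frac{(a-\rho v)^2}{\rho(1-\rho)}\ge(1-\epsilon)^2+\frac{\eta^2}4\ge1+\frac{\eta^2}8 .$$

In a rooted tree of links, apply this bound to each child $j$ and its parent $i$. The constrained coordinates are disjoint, so a link-connected $k$-set has cost at least $(k-1)(1+2c_0)$. Consequently,

$$\mathbb E\#\{\text{rare sets}\}\le n^{1-c_0},\qquad\mathbb P(\text{some link component has size}>\ell)\le n^{-20}.\tag{B.1}$$

**Lemma B.1.** W.o.p. the following hold.

(a) Each vertex has at most $n^{3\epsilon}$ outgoing arrows and at most $\log n$ links.

(b) Each vertex has an arrow to the core.

(c) At most $n^\epsilon$ components of $G_{t_*}$ meet the core.

*Proof.* Given a good $X_i$, the counts in (a) are binomial with means at most $n^{2\epsilon}$ and $n^{-c_0}$. This proves (a).

Put $p=n^{-(1-\rho-\epsilon)^2/(1-\rho)}$, so that $n^{1-\rho}p\ge n^\epsilon$. Let

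$$E_x=\{y:a(y)>\rho u,\ g(x,y)>(1-\rho-\epsilon)u\}.$$

For good points and pairs, Lemma A.2(i) gives

$$\mathbb P(X\in E_x)=n^{-\rho+o(1)}p,\qquad\mathbb P(X\in E_x\cap E_{x'})\le n^{-\rho+o(1)}p^2.$$

For a set $A$ of pairwise good points, the second moment inequality yields

$$\mathbb P\Big(X\in\bigcup_{x\in A}E_x\Big)\ge n^{-\rho-o(1)}\min(|A|p,1).$$

Fix $i$ and divide the other indices into $\lceil2/\epsilon\rceil$ nearly equal blocks. Start with $A_0=\{X_i\}$. Let $A_b$ consist of the points of block $b$ that lie in $\bigcup_{x\in A_{b-1}}E_x$. Expose the blocks in turn. Chernoff's bound gives, w.o.p.,

$$|A_b|\ge n^{1-\rho-\epsilon/2}\min(|A_{b-1}|p,1).$$

By induction, $|A_b|\ge\min(n^{b\epsilon/2},n^{1-\rho-\epsilon/2})$. In particular $A_1\ne\emptyset$, which proves (b).

If $i$ is in the core, every edge used above has weight greater than $(1+\rho-\epsilon)u>t_*$. The component of $i$ therefore contains at least $n^{1-\rho-\epsilon/2}$ core vertices. The core has at most $n^{1-\rho+\epsilon/2}$ vertices w.o.p., and (c) follows. ∎

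**Lemma B.2.** For $k=1,2$, let $\mathcal T_k$ count the triples $(Q,Q',J)$ in which $Q,Q'$ are rare, $|J|=k$, and both sets see every element of $J$. Then

$$\mathbb E\mathcal T_1\le n^{10\epsilon-c_0}n^{1+2\gamma},\qquad\mathbb E\mathcal T_2\le n^{10\epsilon-c_0}(n+n^{4\gamma}).$$

If $Q,Q'$ instead range over all singletons, the bounds hold without the factor $n^{-c_0}$.

*Proof.* Suppose first that $Q,Q',J$ are not pairwise disjoint. Then one of the two sets, say $Q'$, contains a vertex seen by the other. Given $Q$, Lemma B.1(a) leaves at most $n^{9\epsilon+o(1)}$ choices of $(Q',J)$. By (B.1), these triples contribute at most $n^{1-c_0+9\epsilon+o(1)}$.

Suppose next that the sets are disjoint. For each $j\in J$, there are $i\in Q$ and $i'\in Q'$ with $i\to j$ and $i'\to j$. This constraint on $(a_j,g_{ij},g_{i'j})$ has cost

$$2\beta(1-\epsilon)^2\ge2\beta-4\epsilon.\tag{B.2}$$

These constraints and the rarity of $Q$ and $Q'$ involve disjoint coordinates. The contribution is thus at most $n^{2-2c_0+k(1-2\beta+4\epsilon)+o(1)}$, and $1-2\beta=2\gamma-1$. The proof for singletons is the same, with no cost for rarity. ∎

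For a statistic $f(I)$, let $f^{\ge k}$ be the sum of its Hoeffding components of order at least $k$. Let $\mathbb E_j$ integrate out $X_j$. Put $\partial_jf(I)=f(I)-f(I\setminus\{j\})$ and $\partial_J=\prod_{j\in J}\partial_j$. We use the iterated form of the Efron–Stein (1981) inequality:

$$\|f^{\ge k}\|_2^2\le\sum_{|J|=k}\Big\|\prod_{j\in J}(1-\mathbb E_j)f\Big\|_2^2\le\sum_{|J|=k}\|\partial_Jf\|_2^2.\tag{B.3}$$

The middle sum counts a component of order $k'$ exactly $\binom{k'}k$ times. Each projection in it is unchanged when $f$ is replaced by $\partial_Jf$.

We now reduce the tree to the edges that run from non-hubs to hubs. Let $M(x,I)$ be the maximum of $V(x,X_j)$ over the hubs $j\in I$, with $\max\emptyset=-\infty$. Define

$$\iota_v(x)=\mathbf 1\{-\bar u\le a(x)\le\eta u,\ \ u_-\le v\le t_*-a(x)\},\qquad\iota(x)=\int\iota_v(x)\,dv,$$

$$\chi(x,I)=\int\iota_v(x)\mathbf 1\{M(x,I)>v\}\,dv,\qquad S(I)=\sum_{i\in I}\chi(X_i,I).$$

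Thus $0\le\chi\le\iota\le2\bar u$.

**Lemma B.3.** There are symmetric statistics $H,\Xi,\mathcal E$ such that

$$F(I)=(m-1)t_*-\sum_{i\in I}\iota(X_i)+S(I)+H(I)+\Xi(I)+\mathcal E(I),$$

where $\|\mathcal E\|_2\le n^{2\epsilon}$ and

$$\sum_j\|\partial_jH\|_2^2\le n^{1-c},\qquad\sum_j\|\partial_j\Xi\|_2^2\le n^{1+2\gamma-c},$$

$$\sum_{|J|=2}\|\partial_J\Xi\|_2^2\le n^{-c}(n+n^{4\gamma}),\qquad\sum_{|J|=2}\|\partial_JS\|_2^2\le n^{1+2\gamma-c}.$$

*Proof.* Let $\mathcal N_t$ be the number of components of $G_t$. By Kruskal's algorithm, the tree has $m-\mathcal N_t$ edges of weight above $t$. As in Avram and Bertsimas (1992), this gives

$$F=(m-1)t_*+H-\int_{-\infty}^{t_*}(\mathcal N_t-1)\,dt,\qquad H=\int_{t_*}^\infty(m-\mathcal N_t)\,dt .$$

*Levels above $t_*$.* We have $0\le\partial_jH\le\sum_{i\ne j}(U_{ij}-t_*)_+$. The constraint $U_{12}>t_*$ has cost $(1+\rho-\eta)^2/(1+\rho)>1$. The constraint $U_{12}\wedge U_{13}>t_*$ has cost $2(1+\rho-\eta)^2/(1+2\rho)>2$. Hence

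$$\mathbb E\sum_j\deg_{G_{t_*}}(j)^2\le n^{1-c}.\tag{B.4}$$

The $U_{ij}$ have bounded moments, and $|U_{ij}|\le3\bar u$ w.o.p. The bound on $H$ follows.

*Levels $t\le t_*$.* Call a component of $G_t$ *light* if $a_i+u_-\le t$ for all its vertices.

A component that is not light contains a vertex $i$ with $t<a_i+u_-$. Every arrow from $i$ is then an edge of $G_t$. By Lemma B.1, w.o.p. each such component meets the core, and there are at most $n^\epsilon$ of them.

Every edge $ij$ of a light component is a link. Indeed, $V_{ij}>t-a_i\ge u_-$ and $a_i\le t_*-u_-\le(\rho-\eta/2)u$, and the same holds with $i$ and $j$ exchanged.

Let $\phi_Q(I)$ be the Lebesgue measure of the set of $t\in[-3\bar u,t_*]$ at which $Q$ is a light component. By (B.1), outside an event of probability $O(n^{-20})$,

$$\int_{-\infty}^{t_*}(\mathcal N_t-1)\,dt=\sum_{|Q|\le\ell}\phi_Q+O(\bar un^\epsilon).$$

For a good non-hub $i$, substituting $t=a_i+v$ gives $\phi_{\{i\}}=\iota(X_i)-\chi(X_i,I)-\sum_k\psi_{ik}$, where

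$$\psi_{ik}=\int\iota_v(X_i)\,\mathbf 1\big\{M(X_i,I)\le v,\ k=\min\{j\in I\setminus\{i\}:V_{ij}>v\}\big\}\,dv .$$

If $\psi_{ik}\ne0$, then $k$ is not a hub and $g_{ik}>u_--\eta u$. So $ik$ is a link. Define

$$\Xi=\sum_{i,k}\psi_{ik}-\sum_{i\text{ a hub}}\phi_{\{i\}}-\sum_{2\le|Q|\le\ell}\phi_Q,$$

and let the identity in the lemma define $\mathcal E$. It is $O(\bar un^\epsilon)$ outside the exceptional event, and $\|\mathcal E\|_4=O(n^2)$. Hence $\|\mathcal E\|_2\le n^{2\epsilon}$.

Each term of $\Xi$ is attached to a set $Q$, with $Q=\{i,k\}$ for $\psi_{ik}$. The term is $O(\bar u)$ and vanishes unless $Q$ is rare. Deleting a vertex that $Q$ does not see leaves it unchanged. Therefore $\sum_{|J|=k}\|\partial_J\Xi\|_2^2\le C\bar u^2\,\mathbb E\mathcal T_k$. The same reasoning applies to $S$, with all singletons. Lemma B.2 completes the proof. ∎

## Appendix C: Second-order expansion of the spanning distance

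Let $\mathcal F$ be generated by the indices and positions of all hubs. Given $\mathcal F$, the other points are i.i.d., so $S(I)$ is a sum of independent terms. Put

$$\tilde S(I)=S(I)-\mathbb E[S(I)\mid\mathcal F],\qquad\Psi(I)=\mathbb E[\chi(X,I)\mid\mathcal F].$$

Let $\pi_0\le n^{-c_0}$ be the probability of being a hub. Then $\mathbb E[S\mid\mathcal F]$ equals $\Psi/(1-\pi_0)$ times the number of non-hubs in $I$. Hence

$$\|\tilde S\|_2\le C\bar u\sqrt n,\qquad\|\mathbb E[S\mid\mathcal F]-m\Psi\|_2\le C\bar u\sqrt{n\pi_0}.\tag{C.1}$$

Put $b_v(x,y)=\mathbf 1\{V(x,y)>v,\ a(y)>\eta u\}$ and $p_v(x)=\mathbb Eb_v(x,X')$. For good $x$ and $u_-\le v\le3u$, Lemma A.2 gives

$$(1+o(1))\bar\Phi(v)-n^{-1-c_0}\le p_v(x)\le(1+o(1))\bar\Phi(v).\tag{C.2}$$

Write $v=u+z/u$. Then $np_v(x)\to e^{-z}$ for fixed $z$, and

$$np_v(x)\ge ce^{|z|/2}\quad(-\epsilon u^2\le z\le0),\qquad np_v(x)\le Ce^{-z}\quad(0\le z\le2u^2).\tag{C.3}$$

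Expand $\mathbf 1\{M(x,I)\le v\}=\prod_{j\in I}(1-b_v(x,X_j))$ around the mean of each factor. The $k$th Hoeffding kernel of $\Psi$ is then $\Psi_k=(-1)^{k-1}\prod_{l\le k}(1-\mathbb E_l)P_k$, where

$$P_k(y_1,\dots,y_k)=\int\mathbb E\Big[\iota_v(X)(1-p_v(X))^{m-k}\prod_{l\le k}b_v(X,y_l)\Big]dv .$$

**Lemma C.1.** If $m/n\to\tau>0$, then for $k=1,2$,

$$\big\|u\Psi_k-(-1)^{k-1}\Gamma(k\beta)\tau^{-k\beta}\,\tilde q^{\otimes k}\big\|_2=o(\|q\|_2^k).$$

Moreover $\|m\Psi^{\ge3}\|_2^2\le n^{4\gamma-c}$.

*Proof.* Centring is a contraction in $L^2$, so it suffices to compare $uP_k$ with $\Gamma(k\beta)\tau^{-k\beta}q^{\otimes k}$.

For any fixed $\epsilon''\in(0,\epsilon)$, (C.3) gives

$$P_k\le2\bar u\,\mathbb P\big(V(X,y_l)>(1-\epsilon'')u\text{ for all }l\big)$$

up to a superpolynomially small error. Square this bound using two independent copies $X,X'$, and integrate over the $y_l$. The resulting cost is a sum of $k$ functions (A.4), with $1-z$ replaced by $1-\epsilon''-z$.

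On the set where some $|a(y_l)/u-2\gamma|\ge\epsilon'$, this cost exceeds $2k\beta$ once $\epsilon''$ is small in terms of $\epsilon'$. Combining this with Lemma A.3, we can choose $\epsilon_n\to0$ slowly so that both functions have $L^2$ norm $o(\|q\|_2^k)$ outside

$$\mathcal D=\{\text{good }(y_l)_{l\le k}:\ |a(y_l)/u-2\gamma|\le\epsilon_n\text{ for all }l\}.$$

On $\mathcal D$ each $y_l$ is a hub. For $u_-\le v\le3u$, Lemma A.2(ii) gives

$$\mathbb E\prod_lb_v(X,y_l)\sim\prod_l\bar\Phi\Big(\frac{v-a(y_l)}{\sqrt{1-\rho}}\Big).$$

Divide by $\prod_lq(y_l)$ and put $v=u+z/u$. For fixed $z$, the ratio tends to $e^{-k\beta z}$, because $(1-2\gamma)/(1-\rho)=\beta$. It is at most $Ce^{C|z|}$ for $z\le0$ and at most $Ce^{-cz}$ for $0\le z\le2u^2$. The range $v>3u$ is negligible by monotonicity.

Points $X$ that are not good are negligible by Lemma A.1. For fixed $z$, the factor $\iota_v(X)$ may also be dropped, since the event $a(X)>\eta u$ adds a positive cost. By (C.3) and dominated convergence, uniformly on $\mathcal D$,

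$$\frac{uP_k}{\prod_lq(y_l)}\to\int e^{-k\beta z}\exp(-\tau e^{-z})\,dz=\Gamma(k\beta)\tau^{-k\beta}.$$

Finally, $|\partial_J\Psi|\le2\bar u\,\mathbb P(V(X,X_j)>u_-\text{ for all }j\in J\mid X_J)$. Square with two copies of $X$, and apply (B.2) and (B.3). This gives $\|m\Psi^{\ge3}\|_2^2\le n^{6\gamma-1+13\epsilon}\le n^{4\gamma-c}$. ∎

**Proposition C.2.** Let $m/n\to\tau>0$. There is a centred function $h_m$, depending on $I$ only through $m$, such that

$$F(I)-\mathbb EF(I)=\sum_{j\in I}h_m(X_j)+\tilde S(I)-\frac{m\Gamma(2\beta)}{u\tau^{2\beta}}\sum_{\substack{j,k\in I\\ j<k}}\tilde q(X_j)\tilde q(X_k)+o_{L^2}\Big(\frac{\sqrt n}u+\omega_n\Big).\tag{C.4}$$

Furthermore,

$$F(I)-\mathbb EF(I)=\tau^\gamma\,\frac{n\Gamma(\beta)}u\sum_{j\in I}\tilde q(X_j)+o_{L^2}(\sigma_n).\tag{C.5}$$

*Proof.* Take $h_m=m\Psi_1+\Xi_1-(\iota-\mathbb E\iota)$, where $\Xi_1$ is the first Hoeffding kernel of $\Xi$. By Lemma B.3, Lemma C.1, (B.3) and (C.1), each of

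$$H,\quad\mathcal E,\quad\Xi^{\ge2},\quad m\Psi^{\ge3},\quad\mathbb E[S\mid\mathcal F]-m\Psi$$

has variance at most $n^{-c}(n+n^{4\gamma})$. Replacing $\Psi_2$ by its approximation in Lemma C.1 costs $o_{L^2}(\omega_n)$. This proves (C.4).

Since $0<\gamma<1/2$, both $\bar u\sqrt n$ and $\omega_n$ are $o(\sigma_n)$. Also $\operatorname{Var}\Xi=o(\sigma_n^2)$. Only $m\Psi_1$ remains at this scale, and Lemma C.1 gives (C.5). ∎

**Lemma C.3.** Fix $k$. Let $I_0,\dots,I_k$ be deterministic $n$-subsets of $[2n]$, with pairwise intersections of size $n/2+o(n)$. Under no change,

$$\Big(\frac{D(I_b)-D(I_0)}{w_n}\Big)_{1\le b\le k}\Rightarrow(Z_b-Z_0)_{1\le b\le k},$$

where $Z_0,\dots,Z_k$ are independent with distribution function $G_\kappa$.

*Proof.* Add (C.4) for $I_b$ and for its complement $I_b^c$. The linear term is $\sum_{j\le2n}h_n(X_j)$ for every $b$, so it cancels in the differences.

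*Case $\kappa>3$.* Here $\gamma>1/4$, so $\tilde S=o_{L^2}(\omega_n)$. Define

$$W_b=(2n\mathbb Eq^2)^{-1/2}\Big(\sum_{j\in I_b}\tilde q(X_j)-\sum_{j\in I_b^c}\tilde q(X_j)\Big).$$

The two sums over pairs in (C.4) add up to $\frac12n\,\mathbb Eq^2\,W_b^2$, plus a quantity that does not depend on $b$. By (A.1),

$$D(I_b)-D(I_0)=w_n\{W_b^2-W_0^2+o_P(1)\}.$$

The sign vectors of the splits are asymptotically orthogonal. By Lemma A.3, the $W_b$ converge to independent standard normals.

*Case $\kappa\le3$.* Now $\omega_n=o(\sqrt n/u)$, including at $\kappa=3$. Only $\tilde S_b=\tilde S(I_b)+\tilde S(I_b^c)$ matters.

Take one half $J$ from one split and one half $J'$ from another. Put $\Theta=u\{\chi(X,J)-\chi(X,J')\}$, so that $\mathbb E\Theta=0$.

Condition on a good non-hub $X$. Then $\chi(X,J)+u_-$ is $M(X,J)$ truncated to an interval containing $[u_-,(1+\rho/2)u]$. By (C.2), the values of $u(M-u)$ on $J\cap J'$, $J\setminus J'$ and $J'\setminus J$ converge to i.i.d. Gumbel variables $\mathsf G_0,\mathsf G_1,\mathsf G_2$. Thus $\Theta$ converges in distribution to $\mathsf G_0\vee\mathsf G_1-\mathsf G_0\vee\mathsf G_2$.

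This limit is symmetric and exceeds $x>0$ with probability $1/(1+2e^x)$. The bounds (C.3) and $|\Theta|\le2u^3$ make $\Theta^2$ uniformly integrable. Hence $\mathbb E\Theta^2\to4\mathcal I$.

For $l=1,2$, deleting $X_j$ changes $\mathbb E[\Theta^l\mid\mathcal F]$ by at most $n^{o(1)}\,\mathbb P(V(X,X_j)>u_-\mid X_j)$. By (B.2) and (B.3), these conditional moments have variance at most $n^{2\gamma-1+5\epsilon}\to0$. Summing over the non-hubs gives, for $b\ne b'$,

$$\operatorname{Var}(\tilde S_b-\tilde S_{b'}\mid\mathcal F)=(1+o_P(1))\frac{8\mathcal In}{u^2}=(1+o_P(1))\frac{2w_n^2}{s^2}.$$

These variances determine the covariance of $(\tilde S_b-\tilde S_0)_b$. Given $\mathcal F$, that vector is a sum of independent terms bounded by $C\bar u=o(\sqrt n/u)$. The Lindeberg theorem finishes the proof. ∎

## Appendix D: The effect of a mean change

Assume Condition 3.2 as well. There are almost surely no ties. Let $T$ be the tree on the unshifted points of $I$.

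**Lemma D.1.** $\sum_j\deg_T(j)^2=O_P(nu\,\omega_n)$.

*Proof.* Fix $j$. Tree edges of weight above $t_*$ are controlled by (B.4). For any other tree edge $ij$, consider the distinct components of $i$ and $j$ in $G_t$ at $t=U_{ij}$. W.o.p., one of the following cases applies.

- Neither component is light. The edge merges two components that meet the core. There are at most $n^\epsilon$ such edges.
- The component of $j$ is light. Then $j\to i$, which allows at most $n^{3\epsilon}$ choices of $i$.
- The component of $i$ is light and is not a singleton. Then $i\to j$ and $i$ has a link, so $i$ belongs to a rare pair that sees $j$.
- The component of $i$ is a singleton. Then $j$ is the nearest neighbour of $i$.

By Lemma B.2, the first three cases contribute $O_P(n^{1+2\gamma-c})$ to the sum of squares.

For the last case, suppose that $3$ is the nearest neighbour of both $1$ and $2$, and put $v=V_{13}\wedge V_{23}$. For one $i\in\{1,2\}$, all remaining points satisfy $V_{ik}\le v$. Divide the range of $v$ below $u$ into intervals of length $1/u$. The range $v<u_-$ is negligible by Lemma B.1(b). By (A.3) and (C.3), the probability is at most

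$$C\,\mathbb Eq^2\Big(1+\sum_{z\ge0}e^{2z}\exp(-ce^{z/2})\Big)=O(\mathbb Eq^2).$$

This case contributes $O_P(n+n^3\mathbb Eq^2)=O_P(nu\,\omega_n)$. ∎

The next proof moves one point and controls the resulting change of measure. Related perturbation arguments appear in Chatterjee (2019) and Chatterjee and Ray (2024).

**Lemma D.2.** Let $0<\zeta\le1/u$. There is a random variable $\mathcal M\ge0$ with $\mathbb E\mathcal M\le Cnu\zeta+1$ and the following property. For all perturbations with $|\pi_{ij}|\le\zeta$, the maximum tree weight $F^\pi$ for the weights $U+\pi$ satisfies

$$0\le F^\pi-F-\sum_{ij\in T}\pi_{ij}\le2\zeta\mathcal M .$$

*Proof.* Removing $e\in T$ defines a cut. Call $e$ *fragile* if another edge $e'$ across this cut has $U_{e'}\ge U_e-2\zeta$. Let $\mathcal M$ count the fragile edges. Every other edge of $T$ remains the heaviest across its cut, so it stays in the perturbed tree. This proves the displayed inequalities.

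Assign each fragile $e$ to an endpoint that does not belong to its $e'$. Let $\mathcal M_j$ be the number assigned to $j$. Replace $X_j$ by $X_j^*=(I_d-t\Sigma)^{-1}X_j$, where $t=3(\kappa+3)\zeta/s$. By Bernstein's inequality, w.o.p. for all $i\ne j$,

$$\|X_j^*-X_i\|^2-\|X_j-X_i\|^2\ge2\sum_l\frac{t\lambda_l^2}{1-t\lambda_l}\,\xi_{jl}(\xi_{jl}-\xi_{il})\ge tr .$$

Every weight at $j$ therefore decreases by at least $3\zeta$. The new tree $T_j^*$ keeps all edges of $T$ that avoid $j$.

Consider a component of $T-j$ attached by a fragile edge assigned to $j$. The heaviest edge leaving this component now avoids $j$, and it is a new edge of $T_j^*$. A new edge serves at most two components. Hence, w.o.p.,

$$\mathcal M_j\le2\{\deg_T(j)-\deg_{T_j^*}(j)\}.$$

Let $\mathcal L$ be the density of the law of $X_j^*$ with respect to that of $X_j$. The expected loss of degree is $\mathbb E[\deg_T(j)(1-\mathcal L(X_j))]$. Taylor's formula gives

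$$1-\mathcal L(X)\le-\log\mathcal L(X)\le t\sum_l\lambda_l\{1+\xi_l(\log f_l)'(\xi_l)\}+Ct^2\sum_l\lambda_l^2(1+\xi_l^2).$$

The function $(\log f_l)'$ is $K$-Lipschitz and has mean zero. The terms in braces are therefore uniformly subexponential, and they are centred by integration by parts. With probability $1-O(n^{-10})$, the right side is at most $C(tsu+t^2r)\le Cu\zeta$. Summing over $j$ and using $\sum_j\deg_T(j)<2m$ bounds $\mathbb E\mathcal M$. ∎

**Proposition D.3.** Suppose that $m/2+o(n)$ elements of $I$ exceed $n$. Put $\theta=\|\delta\|^2/s$. Let $F^\delta$ be defined by (A.1) for the shifted data.

(a) If $u\theta\to0$, then $F-F^\delta=m\theta/2+o_P(n\theta+\omega_n)$.

(b) If $u\theta\ge c$, then $F-F^\delta\ge m/(3u^2)$ with probability tending to one.

*Proof.* Put $\mathbb I_i=\mathbf 1\{i>n\}$ and $z_i=2\langle\delta,X_i\rangle/s$. The shift perturbs the weights by

$$\pi_{ij}=-\theta(\mathbb I_i-\mathbb I_j)^2-(\mathbb I_i-\mathbb I_j)(z_i-z_j).$$

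With probability tending to one, $\max_i|z_i|\le Cu\sqrt{\theta/s}$.

Given the unordered unshifted sample, the labels $\mathbb I_i$ are arranged uniformly at random. The number of tree edges with different labels has conditional mean $m/2+o(n)$. Its conditional variance is $O(\sum_j\deg_T(j)^2)=o_P(n^2)$, since disjoint edges have covariance $O(1/m)$. The number is therefore $m/2+o_P(n)$.

The second part of the perturbation sums over $T$ to $-\sum_i\mathbb I_iy_i$, where $y_i=\sum_{j:ij\in T}(z_i-z_j)$. Since $\sum_iy_i=0$, its conditional mean is zero. By Lemma D.1, its conditional variance is at most

$$\sum_iy_i^2=O_P\Big(\frac{u^3}s\,n\theta\,\omega_n\Big)=o_P(n\theta\,\omega_n).$$

For (a), apply Lemma D.2 with $\zeta=\theta+2Cu\sqrt{\theta/s}=o(1/u)$. The error is

$$O_P(nu\zeta^2+\zeta)=O_P\big(n\theta(u\theta+u^3/s)\big)+o_P(1).$$

For (b), we have $\max_i|z_i|=o_P(\theta)$. Every edge with different labels loses at least $\theta/2\ge u^{-2}$, with probability tending to one. By monotonicity, we may reduce this loss to exactly $u^{-2}$. Lemma D.2 with $\zeta=u^{-2}$ then gives a total loss of $(m/2+o_P(n))u^{-2}$. ∎

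## Appendix E: Proof of theorems

**Proof of Theorem 3.3.** Part (a) follows from (A.1), (C.5) and Lemma A.3.

For (b), decompose $F-\mathbb EF$ into its first Hoeffding component and $F^{\ge2}$. By (C.5), the first kernel differs from $\tau^\gamma n\Gamma(\beta)\tilde q/u$ by $o(\sigma_n/\sqrt n)$ in $L^2$. Kolmogorov's inequality makes the partial sums of this difference uniformly negligible. The invariance principle under Lindeberg's condition gives the stated limit for the linear parts, jointly in $\tau$.

It remains to bound $Z_t=F^{\ge2}(t+[m])$ uniformly in $t$. The sum $\sum_j\|(1-\mathbb E_j)f^{\ge2}\|_2^2$ weights a component of order $k\ge2$ by $k$. It is therefore bounded by each of

$$\sum_j\|\partial_jf\|_2^2,\qquad2\sum_{|J|=2}\|\partial_Jf\|_2^2,\qquad m\|f\|_2^2 .$$

Use the first bound for $H$, the second for $S$ and $\Xi$, and the third for $\mathcal E$. Lemma B.3 and symmetry give $\|(1-\mathbb E_1)Z_0\|_2^2\le n^{2\gamma-c}$.

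Moving the window by $k$ steps resamples at most $k$ arguments of a symmetric function. Hence $\mathbb E(Z_{t+k}-Z_t)^2\le2kn^{2\gamma-c}$. At each dyadic scale, bound the largest increment by the root of the sum of squared increments. Summing over the scales gives

$$\Big\|\max_{t\le Cn}|Z_t|\Big\|_2\le C(\log n)\,n^{(1+2\gamma-c)/2}=o(\sigma_n).$$

For (c), the optimal tree does not depend on $p$, and

$$\|X_i-X_j\|^p=(2\operatorname{tr}\Sigma)^{p/2}-\tfrac p2(2\operatorname{tr}\Sigma)^{p/2-1}s\,\varphi(U_{ij}),$$

where $\varphi(0)=0$ and $\varphi'(t)=\{1-st/(2\operatorname{tr}\Sigma)\}^{p/2-1}$. We have $\varphi'=1+o(1)$ uniformly on $|t|\le3\bar u$. Also $|\varphi(t)|\le C(|t|+|t|^{p/2})$ on its whole domain.

In Lemma B.3, replace $dt$ by $\varphi'(t)\,dt$ and multiply $\iota_v(x)$ by $\varphi'(a(x)+v)$. The bounds of that lemma and the limits of Lemma C.1 are unchanged. So is the argument above. ∎

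**Proof of Corollary 3.4.** By (A.1) and $s\bar u=o(\operatorname{tr}\Sigma)$, we have $L(I)=2m\operatorname{tr}\Sigma\,(1+o(1))$, both in mean and w.o.p. uniformly over the windows. Let $A$ be the pooled length and $D$ the sum of the two half lengths. Then

$$R_{\mu,n}-\bar R_n=\frac{(A-\mathbb EA)-(\mathbb EA/\mathbb ED)(D-\mathbb ED)}{2D},\tag{E.1}$$

and $\mathbb EA/\mathbb ED\to1$. Apply Theorem 3.3(b) with $\tau=1,2$. For the variance ratio, use $R_{\sigma,n}-1=\{L(I^r_t)-L(I^l_t)\}/L(I^l_t)$. ∎

**Proof of Proposition 3.5.** (a) Repeated points are joined at no cost. Distinct points are w.o.p. at squared distance $2\operatorname{tr}\Sigma\,(1+o(1))$. By the bounded differences inequality, every resampled window of length $m$ contains $N(1-e^{-m/N})+o(n)$ distinct points w.o.p. The resampled ratios therefore converge, uniformly in $t$, to

$$\frac{1-e^{-2/x_0}}{4(1-e^{-1/x_0})}-1=\frac{1+e^{-1/x_0}}4-1<-\frac12 .$$

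The observed ratio converges to $-1/2$.

(b) The linear term of (C.4) cancels, so $\|D(I)-D([n])\|_2=o(v_n)$ uniformly in $I$. On the scale of Corollary 3.4, the permutation quantile thus equals the training window's own ratio plus $o_P(1)$. That ratio and the tested ratio converge to independent normals with the same law. ∎

**Proof of Theorem 3.6.** (a) Under the null, the standardized ratio in Corollary 3.4 converges to a centred normal with variance $2(2^\gamma-1)^2$. Its quantiles converge accordingly. A mean change leaves both half lengths unchanged. In (E.1), with expectations taken under the null, it only adds $s(F-F^\delta)$ to $A$.

If $\nu<\infty$, then $u\theta\to0$. Proposition D.3(a) with $m=2n$ shows that the added term is $\nu v_n+o_P(v_n)$.

If $\nu=\infty$, pass to subsequences on which $u\theta\to0$ or $u\theta\ge c$. In either case, Proposition D.3 shows that the added term divided by $v_n$ tends to infinity in probability.

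(b) A variance change multiplies $R_{\sigma,n}$ by exactly $1+\Delta$. The claim follows from Corollary 3.4. ∎

**Proof of Theorem 3.7.** Following the idea of Hoeffding (1952), draw independent uniform $n$-subsets $I_1,\dots,I_k$ and put $I_0=[n]$. Their pairwise intersections have size $n/2+o_P(n)$. We may therefore condition on them and apply Lemma C.3 and Proposition D.3.

Let $\nu<\infty$, so that $u\theta\to0$. The shift does not affect $D(I_0)$. Since $s\omega_n=O(w_n)$, it increases every other $D(I_b)$ by $n\|\delta\|^2+o_P(w_n)$. Hence

$$\mathbb E\hat p^{\,k}=\mathbb P\big(D(I_b)\le D(I_0)\text{ for all }1\le b\le k\big)\to\mathbb E\,G_\kappa(Z_0-\nu)^k .$$

This holds for every $k$, so $\hat p\Rightarrow G_\kappa(Z_0-\nu)$. The limit has no atom at $\alpha$, which gives the formula.

If $\nu=\infty$, the subsequence argument above gives $\{D(I_1)-D(I_0)\}/w_n\to\infty$ in probability. Thus $\mathbb E\hat p\to0$. ∎

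**Proof of Remark 3.8.** Now $F=\sum_i\max_{j\ne i}U_{ij}$, and $m$ replaces $m-1$ in (A.1). By Lemma B.1(b), w.o.p.,

$$F=mt_*+H-\sum_i\phi_{\{i\}},\qquad H=\sum_i\Big(\max_{j\ne i}U_{ij}-t_*\Big)_+ .$$

Here $0\le\partial_jH\le2\sum_{i\ne j}(U_{ij}-t_*)_+$. Lemma B.3 therefore holds with the same $S$, after dropping the terms $\phi_Q$ with $|Q|\ge2$. Lemma D.1 needs only its last case.

In Lemma D.2, call the edge from $i$ to its nearest neighbour $j$ fragile if the second best weight at $i$ is within $2\zeta$ of it. Moving $X_j$ removes all fragile edges into $j$ and creates no new edge into $j$. The same change of measure, applied to the in-degree, bounds their number. The remaining arguments are unchanged. ∎
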